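# RANDOM INNER-PRODUCT KERNEL MATRICES WITH FOUR-WISE INDEPENDENT ROWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be the matrix with zero diagonal and off-diagonal entries $n^{-1/2}k(X_i^TX_l/\sqrt n)$, where the $X_i$ are the rows of a $p\times n$ data matrix, $p/n\to\gamma$, and $k$ is a centered smooth function with polynomially bounded derivatives. We ask how much independence among the rows the spectral theory of $K$ requires. Suppose the columns are i.i.d., with standardized coordinates having bounded moments of all orders, and that any four coordinates are independent. We prove that, once a known term of rank two is removed, each ordered eigenvalue of $K$ is within $n^{-c}$ in mean of the corresponding eigenvalue of an explicit model. The model is the sum of a multiple of the centered sample covariance matrix of the same data, an independent GOE matrix, and a rank-one matrix determined by the skewness. Three-wise independence is not enough: for a quadratic kernel and sign-valued data, $\|K\|\to2\sqrt\gamma$ in probability under four-wise independence, while $\|K\|$ can diverge under three-wise independence. The skewness term can produce an outlier for an odd kernel even when all entries are i.i.d.

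## 1. Introduction

Let $X\in\mathbb R^{p\times n}$ have columns $Y_1,\dots,Y_n$ that are i.i.d. copies of a centered random vector $Y$ with identity covariance, and write $X_1^T,\dots,X_p^T$ for its rows. A function $k:\mathbb R\to\mathbb R$ defines the inner-product kernel matrix
$$K_{il}=\frac1{\sqrt n}\,k\Big(\frac{X_i^TX_l}{\sqrt n}\Big)\quad(i\ne l),\qquad K_{ii}=0. \tag{1}$$
We keep $k$ fixed and let $p/n\to\gamma\in(0,\infty)$.

The matrix $K$ applies $k$ to the off-diagonal entries of the sample covariance matrix $\hat\Sigma=XX^T/n$, at the scale of their noise. When $k$ is a thresholding function, $\|K\|$ is the error of the covariance estimator $\mathrm{Id}+K$. This was the motivation of Fan and Montanari [11]. In passing from the statistical problem to a matrix model, they strengthen the hypothesis that the coordinates of $Y$ are uncorrelated to the hypothesis that they are independent. We ask how much of this strengthening is needed.

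For independent entries the theory is well developed. The empirical spectral measure of $K$ converges to a law $\mu_{a,\nu,\gamma}$, by work of Cheng and Singer [8] and Do and Vu [9]. Polynomial scalings of $p$ and $n$ are treated in [16, 10]. For polynomial kernels and symmetrically distributed entries, [11] shows that the norm converges to the edge of this law after a term of rank two is removed. Kogan, Nandy and Huang [15] obtain norm limits under polynomial scalings, and Feldman, Misiakiewicz and Romanov [13] treat Gaussian data with a sparse spike. In all of these results the rows are independent, up to a perturbation of low rank. The moment method of [11] uses the joint law of about $\log n$ rows at a time.

More is known about dependence for the linear kernel. The Marchenko–Pastur law holds whenever quadratic forms in $Y$ concentrate [3], so four-wise independent coordinates suffice. See also [20] for vectors drawn from linear codes. The extreme eigenvalues converge under a stronger tail condition [7], and four-wise independence alone does not control them (Section 2.2). One might expect nonlinear kernels to need still more independence.

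We show that the nonlinear part of $K$ needs less. Suppose that the coordinates are four-wise independent with bounded moments, and that $k$ is smooth with polynomially bounded derivatives. Then, apart from explicit terms of rank at most three, the nonlinear part acts on every ordered eigenvalue as a GOE matrix independent of the data (Theorem 2.3). This holds even when $\hat\Sigma$ has random outliers. Four cannot be replaced by three (Theorem 2.7). We also settle the role of the symmetry assumption in [11], which its authors suggested was probably unnecessary. For convergence in probability it can be weakened to a vanishing third moment, but it cannot be dropped (Corollaries 2.5 and 2.6).

The closest general principle is that of Brailovskaya and van Handel [6]: a sum of independent random matrices of small norm has nearly the spectrum of a Gaussian matrix with the same covariance. Banna, Dabo and Merlevède [4] extend it to nonlinear functions of a random field with exponentially decaying dependence. Neither result applies to $K$, where each observation enters every entry nonlinearly and also contributes a rank-one term with norm of order one. Most of our work goes into separating these two effects of the same observation using only four moments.

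Section 2 states the results and outlines the argument. Theorem 2.3 is proved in Sections 3–5, with three analytic lemmas proved in Appendix A. Section 6 gives the three-wise independent example.

## 2. Main theorems and discussion

### 2.1. Background and statement of results

**Assumption 2.1.** *The columns of $X$ are i.i.d. copies of $Y=(Y(1),\dots,Y(p))$, and $p/n\to\gamma\in(0,\infty)$. Moreover:*

1. *$\mathbb EY(i)=0$ and $\mathbb EY(i)^2=1$.*
2. *For each $q$, $\mathbb E|Y(i)|^q$ is bounded uniformly in $i$ and $n$.*
3. *Any four coordinates of $Y$ are independent.*

The coordinates need not be symmetric or identically distributed. Let $\kappa\in\mathbb R^p$ have entries $\kappa_i=\mathbb EY(i)^3$, and let $\xi\sim\mathcal N(0,1)$.

**Assumption 2.2.** *The kernel $k$ is nonzero and smooth, and $\mathbb Ek(\xi)=0$. There is a $d_0$ such that $|k^{(d)}(x)|\le C_d(1+|x|)^{d_0}$ for every $d\ge0$.*

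This covers centered polynomials and mollified thresholding functions. With $h_d$ the orthonormal Hermite polynomials, put
$$a_d=\mathbb E[k(\xi)h_d(\xi)],\qquad a=a_1,\qquad \nu=\mathbb Ek(\xi)^2.$$
The measure $\mu_{a,\nu,\gamma}$ is the free additive convolution of the semicircle law of variance $\gamma(\nu-a^2)$ with the law of $a(x-1)$, where $x$ has the Marchenko–Pastur law with parameter $\gamma$. The rank-two term of [11, Theorem 2.6] is
$$\tilde R=\frac{a_2}{n\sqrt2}(V\mathbf 1^T+\mathbf 1V^T),\qquad V_i=\frac1{\sqrt n}\sum_{j=1}^n(Y_j(i)^2-1).$$
We write $\tilde K=K-\tilde R$. Note that $\tilde K=K$ if $k$ is odd or the data take values $\pm1$. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_p$.

**Theorem 2.3.** *Suppose Assumptions 2.1 and 2.2 hold. Let $W$ be a $p\times p$ GOE matrix with off-diagonal variance one, independent of $X$, and set*
$$M=a(\hat\Sigma-\mathrm{Id})+\sqrt{\frac{\nu-a^2}{n}}\,W+\frac{a_3}{n\sqrt6}\,\kappa\kappa^T .$$
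*Then there is a $c>0$ such that, for all large $n$,*
$$\max_{1\le i\le p}\ \mathbb E\,\big|\lambda_i(\tilde K)-\lambda_i(M)\big|\le n^{-c}.$$

The matrices $\tilde K$ and $M$ are built from the same data. The next three corollaries are stated under the assumptions of the theorem.

**Corollary 2.4.** *The empirical spectral measure of $K$ converges weakly in probability to $\mu_{a,\nu,\gamma}$.*

*Proof.* The bound (3) below on quadratic forms implies the Marchenko–Pastur law for $\hat\Sigma$ [3]. Asymptotic freeness gives the claim for $M$. Theorem 2.3 transfers it to $\tilde K$, and terms of bounded rank do not affect it. □

**Corollary 2.5.** *Suppose $a=0$ and $a_3|\kappa|^2/(n\sqrt6)\to\vartheta$. Then, in probability,*
$$\|\tilde K\|\to\begin{cases}2\sqrt{\gamma\nu},&|\vartheta|\le\sqrt{\gamma\nu},\\ |\vartheta|+\gamma\nu/|\vartheta|,&|\vartheta|>\sqrt{\gamma\nu}.\end{cases}$$

*Proof.* Here $M$ is a rank-one deformation of a GOE matrix, whose norm has this limit [5]. □

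For example, take $k=h_3$, $\gamma=1$, and i.i.d. centered exponential entries, so that $\kappa_i=2$. Then $\|K\|\to11/(2\sqrt6)>2$, although $k$ is odd and the limiting law is supported on $[-2,2]$. Thus [11, Corollary 2.7] fails without symmetry.

**Corollary 2.6.** *Suppose $a_3\kappa=0$ and at least one of the following holds:*

1. *$a=0$.*
2. *The extreme eigenvalues of $\hat\Sigma$ converge in probability to the extreme points of the Marchenko–Pastur support.*
3. *Any eight coordinates of $Y$ are independent.*

*Then $\lambda_1(\tilde K)$ and $\lambda_p(\tilde K)$ converge in probability to the largest and smallest points of $\operatorname{supp}\mu_{a,\nu,\gamma}$.*

*Proof.* It suffices to treat $M$, and case (1) is classical.

For (2), we use strong asymptotic freeness of GOE and deterministic matrices [12]. It gives the conclusion when $\hat\Sigma$ is replaced by any deterministic sequence that obeys the Marchenko–Pastur law and has all eigenvalues within $o(1)$ of its support. Pass to almost surely convergent subsequences and condition on $X$. If $\gamma>1$, move the $o(p)$ eigenvalues lying in the gap of the support to one side or the other. This sandwiches $\hat\Sigma$ between two such sequences, and monotonicity of eigenvalues finishes the case.

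Finally, (3) implies (2). For a projection $\Pi$ of rank $r$, the bound $\mathbb E(|\Pi Y|^2-r)^4\le Cr^2$ of [2, Lemma B.26] involves only eight coordinates at a time. Hence
$$\mathbb P[|\Pi Y|^2-r\ge t]\le Cr^{-1/2}\cdot r/t^2\qquad\text{for }t\ge r^{3/4}.$$
This is the strong tail projection property of [7]. Together with the bounded fourth moments of the marginals, it gives $\lambda_1(\hat\Sigma)\to(1+\sqrt\gamma)^2$ and, for $\gamma<1$, $\lambda_p(\hat\Sigma)\to(1-\sqrt\gamma)^2$. For $\gamma\ge1$ the lower endpoint is zero, and $\lambda_p(\hat\Sigma)\to0$ by the Marchenko–Pastur law. □

**Theorem 2.7.** *Let $k=h_2$, and let $p/n\to\gamma$ with $p$ a power of two. There is a vector $Y$ of uniform signs, any three of which are independent, for which $\|K\|\to\infty$ in probability.*

For the same kernel and any four-wise independent uniform signs, Corollary 2.5 gives $\|K\|\to2\sqrt\gamma$.

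### 2.2. Discussion

The matrix $\hat\Sigma$ in Theorem 2.3 cannot be replaced by a Wishart matrix. There are four-wise independent sign vectors supported on $O(p^2)$ points [1]. For these, two columns of $X$ coincide with probability bounded away from zero. On that event $\lambda_1(\hat\Sigma)\ge2p/n$, which lies beyond the Marchenko–Pastur edge when $\gamma\ge6$. Corollary 2.6 shows that, when $a_3\kappa=0$, a failure of this kind in $\hat\Sigma$ is the only obstruction to convergence of the extreme eigenvalues of $\tilde K$ to the edges.

Our convergence is in mean or in probability, whereas [11] obtains almost sure convergence for independent entries. We do not treat kernels with corners or jumps, and we have not optimized $c$.

### 2.3. Outline of proof

1. We approximate $K$, up to the low-rank terms, by a matrix that is affine in each $Y_jY_j^T$. For polynomial kernels this is the multilinear term of [11]. We construct it for smooth kernels using the product from McLeish's proof of the martingale central limit theorem [17].
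2. The nonlinear part of this matrix is a martingale in $j$, with increments $H$ of norm about $n^{-1/2}$. We replace them one at a time by Gaussian matrices, following Lindeberg's method as used in [9, 18], while $a\hat\Sigma$ stays in place.
3. The increment $H$ and the term $aY_jY_j^T/n$ come from the same observation, and a direct expansion of their interaction involves sixth moments of $Y$. Lemma 4.3 avoids these by integrating by parts in the earlier observations and applying Bessel's inequality.

**Conventions.** We write $\circ$ for the entrywise product, $|v|$ for the Euclidean norm, $|A|_\infty$ for the largest entry in modulus, and $D_v=\operatorname{diag}(v)$. Let $J=\mathbf 1\mathbf 1^T-\mathrm{Id}$ and $y_r=Y_r/\sqrt n$. The symbol $\mathbb E_r$ denotes integration over $Y_r$ alone.

Fix a small $c_0>0$ and put $\beta=n^{c_0}$. Exponents $C$ in $\beta^C$ never depend on $c_0$. We write $U\prec u$ if there is a $C$ such that $\|U\|_{L^q}\le\beta^Cu$ for every fixed $q$ and all large $n$, uniformly in all indices. The notation also applies to deterministic $U$. It is stable under products and under maxima of polynomially many terms. For matrices, $O_\prec$ refers to the spectral norm.

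A quantity is *negligible* if it is $O(n^{-D})$ for every $D$. If $U\prec1$, then $|U|\le\beta^C$ outside an event of negligible probability. All variables below are $\prec n^C$, so such events may be discarded. In particular, a factor $\prec1$ may be taken out of the expectation of a nonnegative variable at a cost of $\beta^C$ and a negligible error.

## 3. Decomposition of the kernel matrix

We start with two reductions. First, replace $Y(i)$ by $Y(i)\mathbb 1\{|Y(i)|\le\beta\}$, recentered and rescaled. This preserves Assumption 2.1 and changes $\tilde K$ and $M$ negligibly in mean. So we assume $|Y(i)|\le2\beta$.

Second, multiply $k$ by a smooth cutoff at scale $\beta$ that equals one on $[-\beta,\beta]$. The Fourier transform of the product is at most $C_q\beta^{d_0+1}(1+|t|)^{-q}$ for every $q$, so the frequencies $|t|>\beta$ contribute negligibly. The arguments of $k$ in (1) have bounded moments. Hence, at the cost of negligible changes in $K$, $a_0,\dots,a_3$ and $\nu$, we assume
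$$k(x)=\int_{-\beta}^{\beta}\hat k(t)e^{\mathrm itx}\,dt,\qquad\int|\hat k|\prec1 .$$

Let $Z$ and $Z_r$ be $YY^T$ and $Y_rY_r^T$ with their diagonals set to zero.

**Lemma 3.1.** *The variables $Z_{il}$, $i<l$, are centered and orthonormal. For a deterministic complex matrix $T$ and a real symmetric $A$ with zero diagonal,*
$$\mathbb E[(A\circ Z)T(A\circ Z)]=\operatorname{diag}\Big(\sum_lA_{il}^2T_{ll}\Big)_{i\le p}+A\circ A\circ T^T, \tag{2}$$
$$\mathbb E|Y^TTY-\operatorname{Tr}T|^2\le C\|T\|_F^2. \tag{3}$$
*In particular, $\mathbb E|Y^Tv|^4\le C|v|^4$.*

*Proof.* Each monomial involves at most four coordinates, so the computations are those for independent coordinates. □

**Lemma 3.2.**

1. *Let $d_1,\dots,d_n$ be symmetric matrix martingale differences of dimension at most $p$. If $\|d_r\|\prec u$ and $\|\sum_r\mathbb E[d_r^2\mid\mathcal F_{r-1}]\|\prec u^2$, then $\|\sum_rd_r\|\prec u$.*
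2. *If $A_r$ is symmetric, depends only on $Y_1,\dots,Y_{r-1}$, and satisfies $|A_r|_\infty\prec1$, then $\|\sum_rA_r\circ Z_r\|\prec n$.*

*Proof.* Write $\|T\|_{(q)}=(\mathbb E\operatorname{Tr}|T|^q)^{1/q}$. The noncommutative Burkholder inequality [14] states that for $q\ge2$,
$$\Big\|\sum_r d_r\Big\|_{(q)}\le C_q\Big\|\Big(\sum_r\mathbb E[d_r^2\mid\mathcal F_{r-1}]\Big)^{1/2}\Big\|_{(q)}+C_q\Big(\sum_r\|d_r\|_{(q)}^q\Big)^{1/q}.$$
Since $(np)^{1/q}\le\beta$ for large $q$, this gives (1). For part (2), each summand has norm $\prec n$. By identity (2), its conditional second moment is diagonal with entries $\prec n$. □

For $S\subseteq\{1,\dots,n\}$ and $0\le d\le4$, let $P_S^d$ be the real symmetric matrix with zero diagonal and
$$(P_S^d)_{il}=\int\hat k(t)(\mathrm it)^de^{-t^2/2}\prod_{r\in S}\Big(1+\frac{\mathrm it(Z_r)_{il}}{\sqrt n}\Big)dt\qquad(i\ne l).$$
We write $P_j^d$ when $S=\{1,\dots,j\}$. Then $P_\emptyset^d=b_dJ$, where $b_d=\mathbb Ek^{(d)}(\xi)=\sqrt{d!}\,a_d$. For $d\le3$,
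$$P^d_{S\cup\{r\}}=P_S^d+n^{-1/2}P_S^{d+1}\circ Z_r\qquad(r\notin S). \tag{4}$$
Let $\mathring P_S^d=P_S^d-b_dJ$, which has mean zero.

**Lemma 3.3.** *We have $|P_S^d|_\infty\prec1$ for $d\le4$ and $\|\mathring P_S^d\|\prec\sqrt n$ for $d\le3$. Also $\|\hat\Sigma\|\prec1$.*

*Proof.* Since $|1+\mathrm iu|\le e^{u^2/2}$, the $q$th absolute moment of $e^{-t^2/2}\prod_r(\cdots)$ is at most
$$e^{-qt^2/2}\big(\mathbb Ee^{qt^2Z_{il}^2/2n}\big)^n\le e^{Cq^2\beta^4/n}.$$
This gives the first claim. The others follow from (4) and Lemma 3.2(2), taking $A_r=J$ for $\hat\Sigma$. □

**Proposition 3.4.** $\displaystyle\tilde K=n^{-1/2}\mathring P_n^0+\frac{a_3}{n\sqrt6}\kappa\kappa^T+O_\prec(n^{-1/2})$.

*Proof.* Put $\Gamma_j=n^{-1/2}\sum_{r\le j}(Z_r\circ Z_r-J)$. Then $|\Gamma_j|_\infty\prec1$, and $n^{-1}\sum_r(Z_r)_{il}^3=\kappa_i\kappa_l+O_\prec(n^{-1/2})$ for $i\ne l$. Apply
$$\mathrm iu=\log(1+\mathrm iu)-u^2/2+\mathrm iu^3/3+O(u^4)$$
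with $u=t(Z_r)_{il}/\sqrt n$. Sum over $r$, exponentiate, and integrate against $\hat k$. Up to entrywise errors $\prec n^{-3/2}$, and hence up to $O_\prec(n^{-1/2})$ in norm, this gives
$$K=\frac1{\sqrt n}P_n^0+\frac1{2n}\Gamma_n\circ P_n^2-\frac1{3n}D_\kappa P_n^3D_\kappa. \tag{5}$$
The coefficient $b_0$ is negligible. By Lemma 3.3, $D_\kappa P_r^3D_\kappa=b_3\kappa\kappa^T+O_\prec(\sqrt n)$ for each $r$. It remains to analyze $\Gamma_n\circ P_n^2=b_2\Gamma_n+\Gamma_n\circ\mathring P_n^2$.

Let $u_r=(Y_r(i)^2-1)_{i\le p}$. Off the diagonal,
$$\Gamma_n=V\mathbf 1^T+\mathbf 1V^T+n^{-1/2}\sum_ru_ru_r^T.$$
The coordinates of $u_r$ are centered and four-wise independent, so the proof of Lemma 3.2(2) applies to the off-diagonal part of the last sum. Thus $b_2\Gamma_n/2n=\tilde R+O_\prec(n^{-1/2})$.

By (4), the matrix $\Gamma_n\circ\mathring P_n^2$ is the sum over $r$ of
$$\frac{\Gamma_{r-1}\circ P_{r-1}^3\circ Z_r}{\sqrt n}+\frac{D_{Y_r}^2\mathring P_{r-1}^2D_{Y_r}^2-\mathring P_{r-1}^2}{\sqrt n}+\frac{P_{r-1}^3\circ(Z_r^{\circ3}-Z_r)}{n}.$$
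The first terms sum to $O_\prec(\sqrt n)$ by Lemma 3.2(2). The second terms are martingale differences of norm $\prec1$, so they also sum to $O_\prec(\sqrt n)$. Each entry of the sum of the third terms is within $O_\prec(n^{-1/2})$ of the corresponding entry of its compensator $n^{-1}\sum_rD_\kappa P_{r-1}^3D_\kappa$. Therefore $\Gamma_n\circ\mathring P_n^2=b_3\kappa\kappa^T+O_\prec(\sqrt n)$.

The total coefficient of $\kappa\kappa^T$ in (5) is $(\frac12-\frac13)b_3/n=a_3/(n\sqrt6)$. □

## 4. The influence of a single observation

Define the nonlinear part
$$N_j=n^{-1/2}\mathring P_j^0-\frac an\sum_{r\le j}Z_r=\frac1n\sum_{r\le j}\mathring P_{r-1}^1\circ Z_r .$$
The variance $\sigma_j^2$ of an off-diagonal entry of $\mathring P_{j-1}^1$ does not depend on the entry, and $\sigma_j\prec1$. Put $\sigma^2=n^{-1}\sum_j\sigma_j^2$. By (4),
$$b_0^2+a^2+\sigma^2=\mathbb E(P_n^0)_{12}^2=\iint\hat k(t)\hat k(t')e^{-(t^2+t'^2)/2}\Big(1-\frac{tt'}n\Big)^ndt\,dt'=\nu+O_\prec(n^{-1}).$$

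Let $W_0$ be $W$ with its diagonal removed, and let $W_1,\dots,W_n$ be independent copies of $W_0$. With $B=-a\,\mathrm{Id}+a_3\kappa\kappa^T/(n\sqrt6)$, set
$$M_j=B+a\hat\Sigma+N_j+\frac1n\sum_{r>j}\sigma_rW_r,\qquad M'=B+a\hat\Sigma+\frac{\sigma}{\sqrt n}W_0.$$
All of these matrices have norm $\prec1$, and
$$\|M_n-\tilde K\|\prec n^{-1/2},\qquad\|M'-M\|\prec n^{-1/2}. \tag{6}$$

Now fix $j$, write $Y=Y_j$ and $y=y_j$, and put
$$A=\mathring P_{j-1}^1,\qquad H=\frac1nD_YAD_Y,\qquad H'=\frac{\sigma_j}nW_j,$$
$$M^+=M_j-H=M_{j-1}-H',\qquad M^-=M^+-ayy^T,\qquad U_s=e^{\mathrm isM^-}.$$
Both $H$ and $H'$ have norm $\prec n^{-1/2}$. The pair $(A,M^-)$ is independent of $(Y,W_j)$. Throughout, $|s|\le\beta^2$.

For a function $F$ of the data, let $F^{(r)}$ be its value when $Y_r$ is set to zero, and let $\Delta_rF=F-F^{(r)}$.

**Lemma 4.1.** *Let $r\ne j$, and let $v$ be a vector not depending on $Y_r$, with $|v|\prec1$. Then*
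$$\|\Delta_rU_s\|_F\prec1,\qquad\mathbb E|(\Delta_rU_s)v|^4\prec n^{-2},\qquad\mathbb E|(\Delta_rU_s)_{ll}|^2\prec n^{-2},\qquad\mathbb E|(\Delta_rA)v|^4\prec1.$$

*Proof.* Let $S=\{1,\dots,j-1\}\setminus\{r\}$. By (4),
$$E:=\Delta_rM^-=ay_ry_r^T+\mathbb 1\{r<j\}\,n^{-1}D_{Y_r}\mathring P_S^1D_{Y_r}.$$
Thus $\|E\|_F\prec1$. If $v'$ is another vector as in the statement, Lemmas 3.1 and 3.3 give
$$\mathbb E|Ev|^4\prec n^{-2},\qquad\mathbb E|v'^*Ev|^2\prec n^{-2}.$$
Duhamel's formula $\Delta_rU_s=\mathrm i\int_0^sU_{s-t}EU_t^{(r)}dt$ now gives the first two bounds. Iterating it once writes $(\Delta_rU_s)_{ll}$ as an integral of terms $v'^*Ev$ plus a double integral of terms bounded by $|Ev'||Ev|$, with unit vectors $v,v'$ not depending on $Y_r$. This gives the third bound.

Finally, $\Delta_rA$ vanishes for $r>j$. For $r<j$ it equals $n^{-1/2}(b_2Z_r+D_{Y_r}\mathring P_S^2D_{Y_r})$, and the same two lemmas apply. □

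The next lemma shows that $H$ and $H'$ have the same effect at second order. Let $\mathbb E'$ denote integration over $W_j$.

**Lemma 4.2.** $\mathbb E\,\big\|\mathbb E_j[HU_sH]-\mathbb E'[H'U_sH']\big\|\prec n^{-3/2}$.

*Proof.* Put $G=A\circ A-\sigma_j^2J$. Identity (2) also holds with $W_j$ in place of $Z$. So $n^2$ times the difference equals
$$\operatorname{diag}\Big(\sum_lG_{il}(U_s)_{ll}\Big)+G\circ U_s^T.$$
The second matrix has absolute row and column sums $\prec\sqrt n$.

For the first, condition on the Gaussian matrices, and let $u_l$ be the conditional mean of $(U_s)_{ll}$. The Efron–Stein inequality and Lemma 4.1 give $\mathbb E|(U_s)_{ll}-u_l|^2\prec n^{-1}$. Hence
$$\mathbb E\max_i\sum_l|G_{il}|\,|(U_s)_{ll}-u_l|\prec\sqrt n.$$

It remains to show that the centered variable $F=\sum_lG_{il}u_l$ is $\prec\sqrt n$ for fixed $|u_l|\le1$. We have
$$\Delta_rF=\sum_lu_l\big(2A_{il}^{(r)}\Delta_rA_{il}+(\Delta_rA_{il})^2\big).$$
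Therefore $|\Delta_rF|\prec\sqrt n$, and $\mathbb E_r|\Delta_rF|^2\prec1$ by orthonormality. The increments of the Doob martingale of $F$ are conditional expectations of $\Delta_rF-\mathbb E_r\Delta_rF$. Lemma 3.2(1), applied to their real and imaginary parts, completes the proof. □

We come to the main estimate. The vector
$$w_s=\sqrt n\,HU_sy=n^{-1/2}D_YAD_YU_sy$$
has length $\prec1$ and is cubic in $Y$, so its covariance involves sixth moments. Nevertheless it has no preferred direction.

**Lemma 4.3.** $\mathbb E\,\|\mathbb E_j[w_sw_s^*]\|_F^2\prec n^{-1/2}$.

*Proof.* Let $w'$ be $w_s$ with $Y$ replaced by an independent copy, and put $\Xi=w'^*w_s$. The quantity to be bounded is $\mathbb E|\Xi|^2$. Set $b=U_sy$, $A_r=P_{r-1}^2$ and $T_r=A_r\circ Z_r$. By (4), $A=n^{-1/2}\sum_{r<j}T_r$, so
$$\Xi=\frac1n\sum_{r<j}\langle w',b\rangle_r,\qquad\text{where }\ \langle v',v\rangle_r=v'^*D_YT_rD_Yv.$$
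It suffices to prove, for each $r<j$, that
$$\big|\mathbb E[\langle w',b\rangle_r\,\overline\Xi\,]\big|\prec n^{-1/2}. \tag{7}$$

Write $\Delta=\Delta_r$. By Lemma 4.1, each of $|\Delta b|$, $|\Delta w_s|$, $|\Delta w'|$ and $|\Delta\Xi|$ has $L^4$ norm $\prec n^{-1/2}$. Decompose
$$\langle w',b\rangle_r=\langle w'^{(r)},b^{(r)}\rangle_r+\langle\Delta w',b^{(r)}\rangle_r+\langle w'^{(r)},\Delta b\rangle_r+\langle\Delta w',\Delta b\rangle_r=:I_0+I_1+I_2+I_3.$$
By orthonormality, $\mathbb E_rI_0=0$ and $\|I_0\|_{L^2}\prec1$. For any $v$ not depending on $Y$,
$$\mathbb E_j|T_rD_Yv|^2\le p\,|T_r|_\infty^2|v|^2.$$
Apply this with $v=\Delta w'$ and $v=w'^{(r)}$. Hölder's inequality then gives
$$\|I_1\|_{L^{4/3}}+\|I_2\|_{L^{4/3}}\prec1,\qquad\|I_3\|_{L^{4/3}}\prec n^{-1/2}.$$
Consequently, in (7) we may replace $\Xi$ by $\Xi^{(r)}$ and discard $I_3$. As $\Xi^{(r)}\prec1$ does not depend on $Y_r$, it remains to show that $\mathbb E|\mathbb E_rI_1|$ and $\mathbb E|\mathbb E_rI_2|$ are $\prec n^{-1/2}$.

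For the first, put $g_{il}=\mathbb E_r[(Z_r)_{il}\overline{\Delta w'_i}]$, which does not depend on $Y$. Then
$$\mathbb E_rI_1=\sum_lY(l)b_l^{(r)}\sum_iY(i)(A_r)_{il}\,g_{il}.$$
Bessel's inequality gives $\sum_l|g_{il}|^2\le\mathbb E_r|\Delta w_i'|^2$. Integrating over $Y$,
$$\mathbb E\sum_l\Big|\sum_iY(i)(A_r)_{il}\,g_{il}\Big|^2=\mathbb E\sum_{i,l}(A_r)_{il}^2|g_{il}|^2\prec n^{-1}.$$
Cauchy–Schwarz in $l$ gives the required bound.

For the second, define matrices $\Theta_i$, again not depending on $Y$, by
$$(\Theta_i)_{lm}=(A_r)_{il}\,\mathbb E_r[(Z_r)_{il}(\Delta U_s)_{lm}].$$
Then
$$\mathbb E_rI_2=n^{-1/2}\sum_i\overline{w_i'^{(r)}}\,Y(i)\;Y^T\Theta_iY.$$
Bessel's inequality gives $\sum_i|(\Theta_i)_{lm}|^2\le|A_r|_\infty^2\,\mathbb E_r|(\Delta U_s)_{lm}|^2$. By (3) and Lemma 4.1,
$$\mathbb E\sum_i|Y^T\Theta_iY|^2\le\mathbb E\sum_i\Big(C\|\Theta_i\|_F^2+p\sum_l|(\Theta_i)_{ll}|^2\Big)\prec1.$$
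Cauchy–Schwarz in $i$ completes the proof. □

## 5. Replacing the nonlinear part by a Gaussian matrix

Fix an index $i_0$, and let $f(x)=(1+e^{-\beta x})^{-1}$ and $\phi=f'$. Then
$$|\phi^{(d)}|\le C_d\beta^d\phi,\qquad\phi(x+h)\le e^{\beta|h|}\phi(x). \tag{8}$$
As a smooth substitute for $\lambda_{i_0}(T)$ we use the Fermi level of statistical physics. This is the unique $\ell(T)$ satisfying
$$\operatorname{Tr}f(T-\ell(T))=i_0-\tfrac12.$$
Put $\tau(T)=\operatorname{Tr}\phi(T-\ell(T))$. For a symmetric direction $H$, put
$$L_1(T,x)=\operatorname{Tr}[H\phi(T-x)],\qquad L_2(T,x)=\operatorname{Tr}\big[H\,D\phi(T-x)[H]\big].$$

We use the standard calculus of multiple operator integrals [19]. Let $T_0,\dots,T_d$ be symmetric matrices, let $\Pi_{u,x}$ be the spectral projection of $T_u$ at $x$, and let $\phi[x_0,\dots,x_d]$ be the divided difference. Define
$$\Phi_{T_0,\dots,T_d}[H_1,\dots,H_d]=\sum_{x_0,\dots,x_d}\phi[x_0,\dots,x_d]\,\Pi_{0,x_0}H_1\Pi_{1,x_1}\cdots H_d\Pi_{d,x_d}.$$
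Then $D\phi(T)[H]=\Phi_{T,T}[H]$, and $D^2\phi(T)[H_1,H_2]$ is the sum of $\Phi_{T,T,T}$ over the two orderings of $H_1,H_2$. With $E=T-T'$,
$$\phi(T)-\phi(T')=\Phi_{T,T'}[E],\qquad D\phi(T)[H]-D\phi(T')[H]=\Phi_{T,T',T}[E,H]+\Phi_{T',T,T'}[H,E]. \tag{9}$$

The following three lemmas are proved in Appendix A. In the first two, all matrices have norm at most $\beta^{C_0}$ for a fixed $C_0$.

**Lemma 5.1.** *For $d=1,2$ there is a complex measure $\pi_d$ on $[-\beta^2,\beta^2]^{d+1}$, not depending on the matrices and of total variation $\prec1$, such that*
$$\Phi_{T_0,\dots,T_d}[H_1,\dots,H_d]=\sum_{u=0}^d\int F_0H_1F_1\cdots H_dF_d\;\pi_d(ds)$$
*up to a negligible multiple of $\prod_v\|H_v\|$. In the $u$th term, $F_u=\phi(T_u)e^{\mathrm is_uT_u}$ and $F_v=e^{\mathrm is_vT_v}$ for $v\ne u$. In particular, in trace norm,*
$$\|D^d\phi(T)[H_1,\dots,H_d]\|_1\le\beta^C(1+\operatorname{Tr}\phi(T))\prod_v\|H_v\|. \tag{10}$$

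**Lemma 5.2.** *The function $\ell$ is 1-Lipschitz in spectral norm, $|\ell-\lambda_{i_0}|\le\beta^{-1}\log(2p)$, and $\tau\ge\beta/4$. With $L_1,L_2$ evaluated at $(T,\ell(T))$ and $\tau=\tau(T)$,*
$$\Big|\ell(T+H)-\ell(T)-\frac{L_1}\tau-\frac{L_2}{2\tau}\Big|\le\beta^C\Big(\|H\|\frac{|L_1|}\tau+\|H\|^3\Big).$$

**Lemma 5.3.** *Let $\tilde y$ be an independent copy of $y$, and let $T$ be independent of $(y,\tilde y)$ with $\|T\|\prec1$. There is a variable $\eta\ge0$ with $\mathbb E\eta^2\prec n^{-1}$ such that, when $\eta\le1/2$,*
$$\beta\,|\ell(T+ayy^T)-\ell(T+a\tilde y\tilde y^T)|\le\eta,\qquad\Big|\frac{\tau(T+ayy^T)}{\tau(T+a\tilde y\tilde y^T)}-1\Big|\le\eta.$$

Put $n_j=n-j+1$ and $\varepsilon_j=n^{-1/2}n_j^{-5/8}$. Both $n^{-3/2}$ and $n^{-1}n_j^{-1/4}$ are at most $\varepsilon_j$.

**Proposition 5.4.** $\big|\mathbb E(\ell(M_j)-\ell(M'))^2-\mathbb E(\ell(M_{j-1})-\ell(M'))^2\big|\prec\varepsilon_j$.

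*Proof.* Write $x=\ell(M^+)$, $\tau=\tau(M^+)$ and $\delta=x-\ell(M')$, so that $\delta\prec1$. By Lemma 5.2,
$$\mathbb E(\ell(M_j)-\ell(M'))^2=\mathbb E\delta^2+\mathbb E\Big[\frac\delta\tau(2L_1+L_2)(M^+,x)\Big]+O_\prec\Big(n^{-1/2}\,\mathbb E\frac{|L_1(M^+,x)|}\tau+n^{-3/2}\Big). \tag{11}$$
We will remove all dependence on $Y$ from the middle term, except the dependence through $H$.

*Step 1: resampling.* Let $\tilde x,\tilde\tau,\tilde\delta$ be the values of $x,\tau,\delta$ when $Y$ is replaced by an independent copy. Apply Lemma 5.3 to $M^-$ and to $M'-ayy^T$, and let $\eta$ be the sum of the two resulting variables. The event $\mathcal G=\{\eta\le1/2\}$ satisfies $\mathbb P[\mathcal G^c]\prec n^{-1}$. Define
$$\rho^+=\phi(M^+-x)/\tau,\qquad\rho^-=\phi(M^--\tilde x)/\tilde\tau.$$
Then $\operatorname{Tr}\rho^+=1$, and $\rho^-$ does not depend on $Y$. By interlacing, a rank-one perturbation changes $\operatorname{Tr}\phi$ by at most the total variation of $\phi$, which is $\beta/2$. Hence $\operatorname{Tr}\rho^-\le3$. On $\mathcal G$, (8) gives
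$$\phi(M^--x)/\tau\preceq C\rho^-. \tag{12}$$

*Step 2: two small overlaps.* Let $\rho=\rho^++\rho^-$ and $\alpha=|\rho^{1/2}y|$. The matrix $M^+$ is a symmetric function of $Y_j,\dots,Y_n$. Therefore
$$\mathbb E\,y^T\rho^+y=n_j^{-1}\,\mathbb E\sum_{r\ge j}y_r^T\rho^+y_r\le n_j^{-1}\,\mathbb E\|\hat\Sigma\|.$$
Also $\mathbb E\,y^T\rho^-y\le3/n$. Thus
$$\mathbb E\alpha^2\prec n_j^{-1}. \tag{13}$$

Next put $\theta_s^\pm=\sqrt n\,|\rho^{1/2}He^{\mathrm isM^\pm}y|$. Lemma 4.3 gives $\mathbb E\,w_s^*\rho^-w_s\prec n^{-1/4}$. By (9), Lemma 5.1 and (12), on $\mathcal G$ we have $\rho^+\preceq C\rho^-+\beta^C\alpha\,\mathrm{Id}$, up to a negligible error. Together with (13), this proves the case of the minus sign in
$$\mathbb E[\mathbb 1_{\mathcal G}(\theta_s^\pm)^2]\prec n_j^{-1/4}. \tag{14}$$
The case of the plus sign follows from it and from Duhamel's formula
$$e^{\mathrm isM^+}y=U_sy+\mathrm ia\int_0^s(y^Te^{\mathrm itM^+}y)\,U_{s-t}y\,dt.$$

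*Step 3: removing the rank-one term.* Work on $\mathcal G$, and apply (9) and Lemma 5.1 to $T=M^+-x$ and $T'=M^--x$. In the exponentials, the shift by $x$ contributes only a phase.

The difference $L_1(M^+,x)-L_1(M^-,x)$ is an integral of terms $a\,y^TFHF'y$, in which exactly one of $F,F'$ contains a factor $\phi(M^\pm-x)$. Split that factor into two square roots. By Cauchy–Schwarz and (12), the term is at most $C\tau n^{-1/2}\alpha\theta_s^\pm$ for the appropriate $s$ and sign.

The corresponding difference for $L_2$ is an integral of terms $a\,y^TFHF'HF''y$. If $\phi$ occurs in $F$ or $F''$, the term is at most $\beta^C\tau\alpha\|H\|^2$. If it occurs in $F'$, the term is at most $C\tau n^{-1}\theta_s^\pm\theta_{s'}^\pm$.

From (13) and (14) we obtain
$$\mathbb E\big[\mathbb 1_{\mathcal G}\,\tau^{-1}|L_d(M^+,x)-L_d(M^-,x)|\big]\prec\varepsilon_j,\qquad d=1,2. \tag{15}$$

*Step 4: freezing the scalars.* Let
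$$S_d=\tilde\tau^{-1}\sup_{|x'-\tilde x|\le1/\beta}\big(|L_d(M^-,x')|+|\partial_{x'}L_d(M^-,x')|\big).$$
By (8) and (10), $S_2\prec n^{-1}$.

For a symmetric $T$ not depending on $Y$, orthonormality gives
$$\mathbb E_j|\operatorname{Tr}TH|^2\le2n^{-2}|A|_\infty^2\|T\|_F^2.$$
Apply this to $T=\phi^{(d)}(M^--x')$ for $d\le2$, whose Frobenius norm is at most $C\beta^2\tilde\tau$ on the interval in question. Bounding each supremum by the value at $\tilde x$ plus the integral of the derivative gives $\|S_1\|_{L^2}\prec n^{-1}$.

On $\mathcal G$, replacing $(\delta,\tau,x)$ by $(\tilde\delta,\tilde\tau,\tilde x)$ in $\frac\delta\tau(2L_1+L_2)(M^-,x)$ costs at most $\beta^C\eta(S_1+S_2)$. This has mean $\prec n^{-3/2}$.

The variables $\frac\delta\tau(2L_1+L_2)(M^+,x)$ and $\frac{\tilde\delta}{\tilde\tau}(2L_1+L_2)(M^-,\tilde x)$ are both $\prec n^{-1/2}$, so $\mathcal G^c$ contributes $\prec n^{-3/2}$ to their means. The same estimates give $\mathbb E[|L_1(M^+,x)|/\tau]\prec n^{-1}+\varepsilon_j$. Since $\mathbb E_jH=0$, equation (11) becomes
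$$\mathbb E(\ell(M_j)-\ell(M'))^2=\mathbb E\delta^2+\mathbb E\Big[\frac{\tilde\delta}{\tilde\tau}L_2(M^-,\tilde x)\Big]+O_\prec(\varepsilon_j). \tag{16}$$

*Step 5: matching variances.* The argument leading to (16) also applies to $M_{j-1}=M^++H'$, with $H'$ in place of $H$. Orthonormality of the entries of $W_j$ replaces that of $Z_j$. In place of Lemma 4.3, identity (2) for $W_j$ gives $\|n\,\mathbb E'[H'\rho^-H']\|\prec n^{-1}$.

By Lemma 5.1, $L_2(M^-,\tilde x)/\tilde\tau$ is an integral of terms $\operatorname{Tr}[\rho^-U_{s'}HU_sH]$, with phases that depend on neither $Y$ nor $W_j$. The same representation holds for $H'$. Since $\operatorname{Tr}\rho^-\le3$, Lemma 4.2 shows that the middle terms in the two versions of (16) differ by $\prec n^{-3/2}$. □

*Proof of Theorem 2.3.* Given $X$, the matrices $M_0$ and $M'$ are independent and identically distributed. The Gaussian Poincaré inequality and Lemma 5.2 give $\mathbb E(\ell(M_0)-\ell(M'))^2\prec n^{-1}$. Since $\sum_j\varepsilon_j\le Cn^{-1/8}$, Proposition 5.4 yields
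$$\mathbb E(\ell(M_n)-\ell(M'))^2\prec n^{-1/8}.$$
By (6) and Lemma 5.2, uniformly in $i_0$,
$$\mathbb E|\lambda_{i_0}(\tilde K)-\lambda_{i_0}(M)|\le\beta^Cn^{-1/16}+2\beta^{-1}\log(2p).$$
The exponent $C$ does not depend on $c_0$, so choosing $c_0$ small enough proves the theorem. □

## 6. Three-wise independent coordinates

*Proof of Theorem 2.7.* We use the first-order Reed–Muller code. Index the coordinates by $u\in\mathbb F_2^m$, where $p=2^m$, and let
$$Y(u)=\epsilon\,(-1)^{\langle u,x\rangle},$$
with $x$ uniform on $\mathbb F_2^m$ and $\epsilon$ an independent uniform sign. Any three distinct points of $\mathbb F_2^m$ are affinely independent, so any three coordinates of $Y$ are independent.

Let $x_r$ be the point that defines $Y_r$. Since $h_2(t)=(t^2-1)/\sqrt2$, for $u\ne v$ we have
$$K_{uv}=\sqrt2\,n^{-3/2}\sum_{r'<r}(-1)^{\langle u+v,\,x_r+x_{r'}\rangle}.$$
Thus the characters of $\mathbb F_2^m$ diagonalize $K$, with eigenvalues
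$$\Lambda_z=\sum_{r=1}^nd_r(z),\qquad d_r(z)=\sqrt2\,n^{-3/2}\sum_{r'<r}\big(p\,\mathbb 1\{x_r+x_{r'}=z\}-1\big),\qquad z\in\mathbb F_2^m.$$

The $d_r(z)$ are martingale differences. The sum of indicators is binomial with bounded mean, so $\mathbb Ed_r(z)^4=O(n^{-2})$. Moreover,
$$\mathbb E_r[d_r(z)d_r(z')]=\frac2{n^3}\sum_{r',r''<r}\big(p\,\mathbb 1\{x_{r'}+x_{r''}=z+z'\}-1\big).$$
In this sum, the terms with $r'=r''$ contribute $(r-1)(p\mathbb 1\{z=z'\}-1)$. The terms with $r'<r''$ are centered and pairwise independent, each with variance $p-1$, so their total is $O(n^{3/2})$ in $L^2$. Summing over $r$, the predictable covariation converges in probability to $\gamma\mathbb 1\{z=z'\}$.

By the martingale central limit theorem [17], any fixed number of the eigenvalues $\Lambda_z$ converge jointly to independent $\mathcal N(0,\gamma)$ variables. That number is arbitrary, so $\|K\|\to\infty$ in probability. □

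## Appendix A. Properties of the smoothed eigenvalue

*Proof of Lemma 5.1.* First take $\beta=1$. We claim that every divided difference of $\phi$ is at most $C\sum_u\phi(x_u)$ in modulus, where the $x_u$ are its nodes and $C$ depends only on its order. If the nodes have diameter at most one, this follows from the mean value theorem and (8). Otherwise it follows by induction, using the recursion that divides by the distance between the extreme nodes.

Partial derivatives of a divided difference are multiples of divided differences with repeated nodes. Hence
$$\omega(x_0,\dots,x_d)=\frac{\phi[x_0,\dots,x_d]}{\phi(x_0)+\dots+\phi(x_d)}$$
has bounded derivatives of all orders. For general $\beta$, rescaling shows that its derivatives of order $q$ are at most $C_q\beta^{d+q}$.

Multiply $\omega$ by a smooth cutoff equal to one on $[-\beta^{C_0},\beta^{C_0}]^{d+1}$. The Fourier transform of the product is at most $C_q\beta^C(1+|s|/\beta)^{-q}$ for every $q$. Its integral outside $[-\beta^2,\beta^2]^{d+1}$ is negligible, and its restriction to this cube defines $\pi_d$. Substituting into the definition of $\Phi$ gives the representation. For (10), estimate the factor containing $\phi$ in trace norm and all other factors in spectral norm. □

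*Proof of Lemma 5.2.* The decreasing function $x\mapsto\operatorname{Tr}f(T-x)$ exceeds $i_0-\frac12$ at $x=\lambda_{i_0}-\beta^{-1}\log(2p)$ and is below it at $x=\lambda_{i_0}+\beta^{-1}\log(2p)$. This locates $\ell$.

The numbers $f_i=f(\lambda_i-\ell)$ sum to a half-integer, so $\sum_i\min(f_i,1-f_i)\ge\frac12$. Hence $\tau=\beta\sum_if_i(1-f_i)\ge\beta/4$.

Now differentiate the defining equation along $T+tH$. With $\bar H=H-\dot\ell\,\mathrm{Id}$, and with $\phi$ and its derivatives evaluated at $T+tH-\ell$, we find
$$\tau\dot\ell=\operatorname{Tr}[\phi H],\qquad\tau\ddot\ell=\operatorname{Tr}\big[\bar H\,D\phi[\bar H]\big],$$
$$\tau\dddot\ell=\operatorname{Tr}\big[\bar H\,D^2\phi[\bar H,\bar H]\big]-3\ddot\ell\operatorname{Tr}D\phi[\bar H].$$
The first identity gives $|\dot\ell|\le\|H\|$. By (10), $|\dddot\ell|\le\beta^C\|H\|^3$, and $|\ddot\ell-L_2/\tau|\le\beta^C|\dot\ell|\,\|H\|$ at $t=0$. Taylor's formula finishes the proof. □

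*Proof of Lemma 5.3.* Write $T_y=T+ayy^T$ and $G=(z-T)^{-1}$. Then
$$\operatorname{Tr}(z-T_y)^{-1}-\operatorname{Tr}G=\frac{a\,y^TG^2y}{1-a\,y^TGy},\qquad\frac1{1-a\,y^TGy}=1+a\,y^T(z-T_y)^{-1}y.$$
Recall that $|y|\le C\beta$. By (3), for $0<|\operatorname{Im}z|\le1$,
$$\big\|\operatorname{Tr}(z-T_y)^{-1}-\operatorname{Tr}(z-T_{\tilde y})^{-1}\big\|_{L^2}\le\beta^Cn^{-1/2}|\operatorname{Im}z|^{-5}.$$

Let $g$ be any translate of $f$ or $\phi$, smoothly cut off outside an interval $[-\beta^C,\beta^C]$ that contains the spectra. It has an almost analytic extension whose $\bar\partial$ derivative is at most $\beta^C|\operatorname{Im}z|^5$, uniformly in the translation. The Helffer–Sjöstrand formula therefore shows that
$$\eta_0=\max_{g\in\{f,\phi\}}\ \sup_x\big|\operatorname{Tr}g(T_y-x)-\operatorname{Tr}g(T_{\tilde y}-x)\big|$$
satisfies $\mathbb E\eta_0^2\prec n^{-1}$.

Take $\eta=23\eta_0$ and suppose $\eta\le1/2$. By (8) and Lemma 5.2, the function $x\mapsto\operatorname{Tr}f(T_{\tilde y}-x)$ has slope at most $-\beta/(4e)$ within distance $1/\beta$ of $\ell(T_{\tilde y})$. It follows that
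$$\beta|\ell(T_y)-\ell(T_{\tilde y})|\le4e\eta_0\le\eta.$$
Using (8) once more,
$$|\tau(T_y)-\tau(T_{\tilde y})|\le\eta_0+(e^{4e\eta_0}-1)\,\tau(T_{\tilde y})\le\eta\,\tau(T_{\tilde y}).\qquad\square$$

## References

[1] N. Alon, L. Babai and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 7, 1986.

[2] Z. Bai and J. W. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2010.

[3] Z. Bai and W. Zhou. Large sample covariance matrices without independence structures in columns. *Statistica Sinica*, 18, 2008.

[4] M. Banna, I.-M. Dabo and F. Merlevède. Spectral universality for matrices with non-linear correlated entries. arXiv:2609.39793, 2026.

[5] F. Benaych-Georges and R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Advances in Mathematics*, 227, 2011.

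[6] T. Brailovskaya and R. van Handel. Universality and sharp matrix concentration inequalities. *Geometric and Functional Analysis*, 34, 2024.

[7] D. Chafaï and K. Tikhomirov. On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. *Probability Theory and Related Fields*, 170, 2018.

[8] X. Cheng and A. Singer. The spectrum of random inner-product kernel matrices. *Random Matrices: Theory and Applications*, 2(4), 2013.

[9] Y. Do and V. Vu. The spectrum of random kernel matrices: universality results for rough and varying kernels. *Random Matrices: Theory and Applications*, 2(3), 2013.

[10] S. Dubova, Y. M. Lu, B. McKenna and H.-T. Yau. Universality for the global spectrum of random inner-product kernel matrices in the polynomial regime. arXiv:2310.18280, 2023.

[11] Z. Fan and A. Montanari. The spectral norm of random inner-product kernel matrices. *Probability Theory and Related Fields*, 173, 2019. Numbering follows Technical Report 2015-14, Department of Statistics, Stanford University.

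[12] Z. Fan, Y. Sun and Z. Wang. Principal components in linear mixed models with general bulk. *Annals of Statistics*, 49, 2021.

[13] M. J. Feldman, T. Misiakiewicz and E. Romanov. Sparse PCA: phase transitions in the critical regime. arXiv:2412.21038, 2024.

[14] M. Junge and Q. Xu. Noncommutative Burkholder/Rosenthal inequalities. *Annals of Probability*, 31, 2003.

[15] D. Kogan, S. Nandy and J. Huang. Extremal eigenvalues of random kernel matrices with polynomial scaling. arXiv:2410.17515, 2024.

[16] Y. M. Lu and H.-T. Yau. An equivalence principle for the spectrum of random inner-product kernel matrices with polynomial scalings. arXiv:2205.06308, 2022.

[17] D. L. McLeish. Dependent central limit theorems and invariance principles. *Annals of Probability*, 2, 1974.

[18] E. Mossel, R. O'Donnell and K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Annals of Mathematics*, 171, 2010.

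[19] A. Skripka and A. Tomskova. *Multilinear Operator Integrals*. Lecture Notes in Mathematics 2250, Springer, 2019.

[20] J. Xia and M. Xiong. On a question of Babadi and Tarokh. *IEEE Transactions on Information Theory*, 60, 2014.
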